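\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Khat}{\widehat{K}}
\newcommand{\Vhat}{\widehat{V}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\rt}{\widetilde{r}}
\newcommand{\Phatanc}{\underline{\Phat}}
\newcommand{\hhatanc}{\underline{\hhat}}
\newcommand{\rhohatanc}{\underline{\rhohat}}
\newcommand{\hanc}{\underline{h}}
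\newcommand{\tmix}{\tau_{\mathrm{unif}}}
\newcommand{\spn}[1]{\Vert #1\Vert_{\mathrm{span}}}
\newcommand{\infn}[1]{\Vert #1\Vert_{\infty}}

\title{The Plug-in Approach for Average-Reward and Discounted MDPs:\\ A Short Proof Without Variance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantee of Zurek and Chen (2024) for the plug-in approach in average-reward Markov decision processes (MDPs) with a generative model. With $n$ samples per state-action pair and with probability $1-\delta$, if the empirical MDP is weakly communicating with optimal bias $\hhat^\star$, then each of its bias-optimal policies loses at most $4\sqrt{(\spn{\hhat^\star}+1)\log(2SAn/\delta)/n}$ in true gain. This implies the original theorem, and removes from it the true bias span, a random horizon, and two logarithmic factors. The proof consists of three elementary lemmas and a limit. It involves no variances, Bernstein inequalities, simulation lemma, absorbing MDPs, or nets. The same lemmas give the anchored, perturbed, and discounted guarantees. They also show that the unmodified plug-in approach needs only $O(SA\,\tmix\,\varepsilon^{-2}\log(SA/\delta))$ samples when the uniform mixing time is $\tmix$.
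\end{abstract}

\section{Introduction}

In reinforcement learning (RL), a task with no natural end is usually judged by its long-run average reward. A basic theoretical question is how many samples from a generative model are needed to learn a near-optimal policy for this criterion. The most direct method is the \emph{plug-in} approach, which estimates the transition probabilities by their observed frequencies and solves the resulting Markov decision process (MDP). It has nothing to tune.

\citet{zc24} gave the first finite-sample analysis of this method under the average-reward criterion. Their main result (Theorem 1 there) concerns a weakly communicating MDP with $S$ states, $A$ actions, and $n$ samples per pair. It says that with probability $1-\delta$, if the empirical MDP is also weakly communicating, then an empirically bias-optimal policy $\pihat$ satisfies\footnote{The left side is printed there as $\rho^{\pihat}-\rho^\star$. We state the intended inequality, which is the one their proof addresses.}
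\begin{equation}
\rho^\star-\rho^{\pihat}\le\sqrt{\frac{C}{n}\log^3\Big(\frac{SAn}{\delta(1-\widehat\gamma^\star)}\Big)\Big(\spn{h^\star}+\spn{\hhat^\star}+1\Big)}\,\one. \label{eq:source}
\end{equation}
Here $h^\star$ and $\hhat^\star$ are the true and empirical optimal biases, and $\widehat\gamma^\star\in[0,1)$ is a random discount factor determined by the empirical MDP. They also showed that anchored and perturbed variants are optimal, up to logarithms, in terms of the diameter $D$ and the uniform mixing time $\tmix$.

A proof of \eqref{eq:source} faces two difficulties. The empirical solution depends on the samples whose error we need to bound, and one-step errors must be propagated over an unbounded horizon while paying only the square root of the span. We handle each by choosing an extremal object. For the first, we choose one extremal value of an empirical transition row, which reduces the problem to a tail bound for a fixed vector at no loss. For the second, we choose one extremal state and compare the two Bellman equations at that state only.

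The complete proof takes about two pages (Appendices \ref{app:comparison}--\ref{app:dmdp} and \ref{app:main}). Its only outside inputs are Markov's inequality and the textbook facts recalled in Section \ref{sec:setup}. It gives a stronger bound than \eqref{eq:source}, and it shows that neither anchoring nor reward perturbation is needed for the mixing-based rate.

\subsection{Related Work}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.24\textwidth}p{0.31\textwidth}p{0.35\textwidth}}
\toprule
Reference & Statistical dependence & Error propagation\\ \midrule
\citet{aky20} & Absorbing MDPs and a net & Bernstein bounds, total variance\\
\citet{li20} & Absorbing MDPs, a net, and perturbed rewards & Bernstein bounds, higher-order expansion\\
\citet{zc24} & Both constructions above, and a union bound over horizons & Bernstein bounds for the powers $2^k$ of the bias, recursion in $k$\\
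\citet{zc26} & Absorbing MDPs, bracketing of a Bellman residual & Two Bernstein-type bounds, algebraic error decomposition\\ \midrule
This paper & One extremal row (Lemmas \ref{lem:mono} and \ref{lem:conc}) & One extremal state (Lemma \ref{lem:comp})\\ \bottomrule
\end{tabular}
\caption{\textbf{Ingredients of analyses of the plug-in approach.} The first two rows treat discounted MDPs only.}
\label{tab:proofs}
\end{table}

For average-reward MDPs (AMDPs), the optimal mixing- and span-based rates were obtained by \citet{wbg24} and \citet{zcspan}, and lower bounds by \citet{js21} and \citet{wwy22}. Both upper bounds reduce to a discounted MDP (DMDP) whose horizon is tuned using prior knowledge. \citet{zc25} choose the horizon from the data instead, using confidence bounds that involve only empirical spans.

For DMDPs, the minimax analysis of the plug-in approach starts with the variance argument of \citet{amk13}. Table \ref{tab:proofs} lists the tools used since. Conditioning on all samples outside one state or row, as we do, goes back to \citet{aky20} and \citet{li20}. In the offline setting, \citet{zzc25} close the variance argument with a quadratic inequality in place of a recursion.

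The closest work, and the simplest earlier analysis that we know, is \citet{zc26}. It obtains the sharp factor $\log(SA/\delta)$ for the discounted plug-in approach, for a tuned discounted reduction, and for the unmodified average-reward plug-in approach in terms of $D$. It shortens the error decomposition of \citet{zc24} so that two Bernstein-type inequalities suffice, one with empirical variances and one with true variances. It also dispenses with the net, by using the monotonicity of a scalar Bellman residual of absorbing MDPs to bracket a deviation between two endpoints. The idea that monotonicity can replace the net is theirs, and our Lemmas \ref{lem:mono} and \ref{lem:conc} are a shortened form of it, needing neither an auxiliary MDP nor a bracket. Our main departure is Lemma \ref{lem:comp}, which removes the variance analysis altogether and gives the smaller of the true and empirical spans.

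Lemma \ref{lem:comp} has classical relatives. Exponentials of value functions are standard in risk-sensitive control \citep{hm72} and in large deviations for Markov chains \citep{dv75}. Evaluating at the maximizer of a ratio is the device behind the Collatz--Wielandt formula \citep{w50}.

\section{Problem Setup}
\label{sec:setup}

An MDP has finite state and action sets $\S,\A$ of sizes $S,A$, an unknown transition kernel $P$ with rows $P_{sa}$, and a known reward $r:\S\times\A\to[0,1]$. Policies are stationary and may be randomized. A policy $\pi$ induces a transition matrix $P_\pi$ and a reward vector $r_\pi$. The generative model supplies $n$ independent draws from each $P_{sa}$, independently across pairs, and $\Phat_{sa}$ is their empirical distribution. Quantities with hats are computed in $(\Phat,r)$.

Inequalities, exponentials, and logarithms of vectors are entrywise, and $\spn{v}=\max v-\min v$. Throughout, $\delta\in(0,1)$ and
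\[
L:=\log(2SAn/\delta).
\]

\textbf{Discounted reward criterion~~} For $\gamma\in(0,1)$, the value $V^\pi_\gamma$ is the unique solution of $V=r_\pi+\gamma P_\pi V$. Each entry of $(1-\gamma)V_\gamma^\pi$ is an average of entries of $r_\pi$. The optimal value $V^\star_\gamma=\max_\pi V^\pi_\gamma$ is attained by a deterministic policy $\pi^\star_\gamma$. It satisfies $V^\star_\gamma(s)=\max_aQ^\star_\gamma(s,a)$, where $Q^\star_\gamma(s,a)=r(s,a)+\gamma P_{sa}V^\star_\gamma$.

\textbf{Average-reward criterion~~} The gain $\rho^\pi$ and bias $h^\pi$ of a policy are the vectors in the expansion
\begin{equation}
V^\pi_\gamma=\frac{\rho^\pi}{1-\gamma}+h^\pi+o(1)\qquad(\gamma\uparrow1) \label{eq:laurent}
\end{equation}
\citep[Corollary 8.2.4]{put94}. We have $\rho^\pi=P_\pi^\infty r_\pi$, where $P^\infty_\pi$ is the Ces\`aro limit of the powers of $P_\pi$. Some policy $\pi^\star$ is \emph{Blackwell-optimal}, meaning optimal for all $\gamma$ near $1$. Hence \eqref{eq:laurent} also holds for $V^\star_\gamma$, with $\rho^\star:=\rho^{\pi^\star}$ and $h^\star:=h^{\pi^\star}$. A policy is \emph{bias-optimal} if $\rho^\pi=\rho^\star$ and $h^\pi=h^\star$.

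An MDP is \emph{weakly communicating} if its states can all reach one another, apart from some that are transient under every policy. In that case $\rho^\star$ is a constant vector \citep{put94}. The \emph{diameter} $D$ is the maximum over $s\ne z$ of the least expected time to reach $z$ from $s$ under a deterministic policy. The \emph{uniform mixing time} $\tmix$ is the maximum over deterministic $\pi$ of the least $t\ge1$ for which every row of $P_\pi^t$ is within $\ell^1$-distance $1/2$ of the unique stationary distribution of $P_\pi$.

\section{Main Results}

Algorithm \ref{alg} is the family of methods studied by \citet{zc24}. The standard plug-in approach is the case $\eta=\xi=0$.

\begin{algorithm}[h]
\caption{Plug-in approach}\label{alg}
\begin{algorithmic}[1]
\Require Sample size $n$, anchor state $s_0$, anchor probability $\eta$, perturbation level $\xi$
\State Build $\Phat$ from $n$ samples of each state-action pair
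\State Set $\Phatanc=(1-\eta)\Phat+\eta\one e_{s_0}^\top$
\State Set $\rt=r+\Delta$, where the entries of $\Delta$ are independent and uniform on $[0,\xi]$
\State \Return a policy $\pihat$ obtained by solving the AMDP $(\Phatanc,\rt)$
\end{algorithmic}
\end{algorithm}

\subsection{Standard Plug-in Approach}

Our main theorem makes no structural assumption on $P$.

\begin{thm}\label{thm:main}
With probability at least $1-\delta$, every bias-optimal policy $\pihat$ of $(\Phat,r)$ satisfies
\[
\rho^\star-\rho^{\pihat}\le4\sqrt{\frac{(H+1)L}{n}}\,\one
\]
for each of the following choices of $H$:
\begin{enumerate}
\item[(i)] $H=\spn{\hhat^\star}$, if $\rhohat^\star$ is constant, and in particular if $\Phat$ is weakly communicating;
\item[(ii)] $H=\max\{\spn{h^\star},\spn{h^{\pihat}}\}$, if $\rho^\star$ and $\rho^{\pihat}$ are constant.
\end{enumerate}
\end{thm}

Case (i) implies \eqref{eq:source} with $C=80$, for every $n$. Indeed, there is nothing to prove when $A=1$, and otherwise $SAn/\delta\ge2$, so $L\le5\log^3(SAn/\delta)$.

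When the spans have a deterministic bound, $n$ also disappears from the logarithm.

\begin{cor}\label{cor:rates}
Each of the following holds with probability at least $1-\delta$, for all bias-optimal policies $\pihat$ of $(\Phat,r)$.
\begin{enumerate}
\item[(a)] If $P$ has diameter $D<\infty$, then $\rho^\star-\rho^{\pihat}\le7\sqrt{D\log(4SA/\delta)/n}\,\one$.
\item[(b)] If $P$ has $\tmix<\infty$, then $\rho^\star-\rho^{\pihat}\le6\sqrt{\tmix\log(2SA/\delta)/n}\,\one$.
\end{enumerate}
\end{cor}

Part (a), with a larger constant, is due to \citet{zc26}. We are not aware of an earlier proof of part (b) for the unmodified algorithm.

\subsection{Anchoring-Based Plug-in Approach}

We write $\rhohatanc,\hhatanc$ for gains and biases in $(\Phatanc,r)$, and $\hanc$ for biases in the true anchored MDP $((1-\eta)P+\eta\one e_{s_0}^\top,r)$.

\begin{thm}\label{thm:anch}
Let $P$ be weakly communicating and let $\eta=1/n$. In each case below, with probability at least $1-\delta$,
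\[
\rho^\star-\rho^{\pihat}\le\Big(4\sqrt{\frac{(H+1)L}{n}}+\frac{2\spn{h^\star}+1}{n}\Big)\one.
\]
\begin{enumerate}
\item[(i)] The policy satisfies $\rhohatanc^{\pihat}\ge\rhohatanc^\star-\frac1{3n^2}\one$ and $\infn{\hhatanc^{\pihat}-\hhatanc^\star}\le\frac1{3n^2}$, or it is Blackwell-optimal for $(\Phatanc,\rt)$ with $\xi\le1/n^2$. Here $H=\min\big\{\spn{\hhatanc^\star},\max\{2\spn{h^\star},\spn{\hanc^{\pihat}}\}\big\}$.
\item[(ii)] The policy is Blackwell-optimal for $(\Phatanc,\rt)$ with $\xi\le1/n$. Here $H=\max\{2\spn{h^\star},\spn{\hanc^{\pihat}}\}$.
\end{enumerate}
\end{thm}

Since $\rho^\star-\rho^{\pihat}\le\one$, the second term may be replaced by its square root. In case (i), the proof also shows that $\spn{\hhatanc^\star}$ and $\spn{\hhatanc^{\pihat}}$ differ by at most $1/n$. Thus Theorem \ref{thm:anch} contains Theorems 3, 6, and 8 of \citet{zc24}. The next result contains their Corollaries 5 and 7.

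\begin{cor}\label{cor:anch}
In case (i) of Theorem \ref{thm:anch}, Corollary \ref{cor:rates}(a) holds for $\pihat$ with $(D+1)/n$ added to the bound. In both cases, Corollary \ref{cor:rates}(b) holds for $\pihat$ with $(2\tmix+1)/n$ added.
\end{cor}

In particular, anchoring without perturbation attains the optimal mixing-based rate, as \citet{zc24} expected.

\subsection{Plug-in Approach for Discounted MDPs}

The results above come from a discounted bound whose logarithmic factor does not involve $\gamma$. For a policy $\pi$, let
\[
H_\gamma(\pi):=\min\Big\{\spn{\Vhat^\star_\gamma},\ \max\{\spn{V^\star_\gamma},\spn{V^\pi_\gamma}\}\Big\},\qquad
\varepsilon_\gamma(\pi):=\infn{\Vhat^\star_\gamma-\Vhat^\pi_\gamma}.
\]

\begin{thm}\label{thm:dmdp}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] Fix $B>0$. With probability at least $1-\delta$, every policy $\pi$ with $H_\gamma(\pi)\le B$ satisfies
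\[
(1-\gamma)\infn{V^\star_\gamma-V^\pi_\gamma}\le4\sqrt{\frac{B\log(2SA/\delta)}{n}}+\varepsilon_\gamma(\pi).
\]
\item[(b)] With probability at least $1-\delta$, every policy $\pi$ satisfies
\[
(1-\gamma)\infn{V^\star_\gamma-V^\pi_\gamma}\le4\sqrt{\frac{(H_\gamma(\pi)+1)L}{n}}+\varepsilon_\gamma(\pi).
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:pert}
For policies $\pi$ that are optimal in the DMDP $(\Phat,\rt,\gamma)$, Theorem \ref{thm:dmdp} also holds with $H_\gamma(\pi)$ replaced by $\max\{\spn{V^\star_\gamma},\spn{V^\pi_\gamma}\}$ and $\varepsilon_\gamma(\pi)$ replaced by $\xi$.
\end{thm}

We always have $\spn{\Vhat^\star_\gamma}\le\spn{\Vhat^\pi_\gamma}+\varepsilon_\gamma(\pi)$. Also, the perturbation raises each value by between $0$ and $\xi/(1-\gamma)$, so
\begin{equation}
\varepsilon_\gamma(\pi)\le\frac{\xi}{1-\gamma}\quad\text{if $\pi$ is optimal in }(\Phat,\rt,\gamma). \label{eq:perteps}
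\end{equation}
Hence Theorem \ref{thm:dmdp}(b) contains Theorems 9 and 11 of \citet{zc24}, and Theorem \ref{thm:pert} contains their Theorem 10.

\section{Proof Techniques}

This section explains the ideas, and the appendices give the proofs. Our only concentration bound is the following. For any fixed $g\in\R^\S$,
\[
\E\,e^{n\Phat_{sa}g}=(P_{sa}e^g)^n\le e^{nP_{sa}(e^g-\one)},
\]
so Markov's inequality gives, for every $\beta>0$,
\begin{equation}
\P\Big(\Phat_{sa}g>P_{sa}(e^g-\one)+\beta\Big)\le e^{-n\beta}. \label{eq:chernoff}
\end{equation}
Bernstein's inequality is obtained from here by expanding $e^g$. That step requires a bound on $g$, and it creates variance terms which must then be summed along trajectories. We leave the exponential as it is.

To see why this helps, let $\pi$ have constant true and empirical gains $\rho,\rhohat$ and biases $h,\hhat$. Fix $\lambda>0$, and suppose that at every state $x$ the vector $g=\lambda(\hhat-\hhat(x)\one)$ avoids the bad event in \eqref{eq:chernoff}. Lower a suitable increasing affine function of $h$ until it touches $e^{\lambda\hhat}$ from above. At the contact state $x$ this gives
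\[
e^{g}-\one\le\theta\lambda\big(h-h(x)\one\big),\qquad\text{with}\quad 0\le1-\theta\le\lambda\min\{\spn{\hhat},\spn{h}\}.
\]
The Poisson equations $\rhohat\one+\hhat=r_\pi+\Phat_\pi\hhat$ and $\rho\one+h=r_\pi+P_\pi h$, read at this one state, now yield
\[
\rhohat-r_\pi(x)\le\theta\big(\rho-r_\pi(x)\big)+\frac\beta\lambda,\qquad\text{so}\qquad
\rhohat-\rho\le\frac\beta\lambda+\lambda\min\{\spn{\hhat},\spn{h}\}.
\]
Optimizing $\lambda$ produces the square root of the span. Lemma \ref{lem:comp} is the discounted form of this computation.

It remains to justify \eqref{eq:chernoff} when $g$ is a multiple of the centered optimal value of the empirical MDP. With all other rows fixed, a larger value of the scalar $\Phat_{sa}g$ forces an entrywise smaller vector $g$ (Lemma \ref{lem:mono}). Among the failing outcomes, the one with the least $\Phat_{sa}g$ therefore has the largest $g$. That single vector detects every failure (Lemma \ref{lem:conc}). Nothing in this argument depends on $\gamma$, so we can let $\gamma\uparrow1$.

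\section{Conclusion}

We have derived the plug-in guarantee \eqref{eq:source}, in a stronger form, from one exponential moment and two extremal choices. The anchored, perturbed, and discounted guarantees follow from the same lemmas. We have not revisited the policy evaluation bound, the short-horizon reductions, or the hard instance of \citet{zc24}. That instance shows that $H$ in Theorem \ref{thm:main} cannot be replaced by $\spn{h^\star}$ alone. It would be interesting to know whether comparison at a single state can also replace variance arguments in offline and online RL.

\begin{thebibliography}{99}
\small

\bibitem[Agarwal et~al.(2020)]{aky20}
A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In \emph{COLT}, 2020.

\bibitem[Azar et~al.(2013)]{amk13}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91:325--349, 2013.

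\bibitem[Dadashi et~al.(2019)]{dad19}
R.~Dadashi, A.~Ali Ta\"iga, N.~Le Roux, D.~Schuurmans, and M.~G. Bellemare. The value function polytope in reinforcement learning. In \emph{ICML}, 2019.

\bibitem[Donsker and Varadhan(1975)]{dv75}
M.~D. Donsker and S.~R.~S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \emph{Communications on Pure and Applied Mathematics}, 28:1--47, 1975.

\bibitem[Howard and Matheson(1972)]{hm72}
R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes. \emph{Management Science}, 18:356--369, 1972.

\bibitem[Jin and Sidford(2021)]{js21}
Y.~Jin and A.~Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. In \emph{ICML}, 2021.

\bibitem[Li et~al.(2020)]{li20}
G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.

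\bibitem[Puterman(1994)]{put94}
M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[Wang et~al.(2022)]{wwy22}
J.~Wang, M.~Wang, and L.~F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.

\bibitem[Wang et~al.(2024)]{wbg24}
S.~Wang, J.~Blanchet, and P.~Glynn. Optimal sample complexity for average reward Markov decision processes. In \emph{ICLR}, 2024.

\bibitem[Wei et~al.(2020)]{wei20}
C.-Y. Wei, M.~Jafarnia-Jahromi, H.~Luo, H.~Sharma, and R.~Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. In \emph{ICML}, 2020.

\bibitem[Wielandt(1950)]{w50}
H.~Wielandt. Unzerlegbare, nicht negative Matrizen. \emph{Mathematische Zeitschrift}, 52:642--648, 1950.

\bibitem[Zurek and Chen(2024a)]{zc24}
M.~Zurek and Y.~Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616, 2024.

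\bibitem[Zurek and Chen(2024b)]{zcspan}
M.~Zurek and Y.~Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477, 2024.

\bibitem[Zurek and Chen(2025)]{zc25}
M.~Zurek and Y.~Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.

\bibitem[Zurek and Chen(2026)]{zc26}
M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

\bibitem[Zurek et~al.(2025)]{zzc25}
M.~Zurek, G.~Zamir, and Y.~Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

\end{thebibliography}

\appendix

\section{Additional Notation and Guide to Appendices}

We write $K_x$ for row $x$ of a matrix $K$. A scalar added to or compared with a vector stands for that multiple of $\one$.

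Appendix \ref{app:B} proves the three lemmas and the discounted theorems. Appendix \ref{app:main} deduces Theorem \ref{thm:main}. Appendices \ref{app:pert}, \ref{app:anch}, and \ref{app:cors} treat the variants and corollaries, and are not needed for Theorem \ref{thm:main}.

\section{Proofs of DMDP Theorems}
\label{app:B}

\subsection{Comparison at a single state}
\label{app:comparison}

\begin{lem}\label{lem:comp}
Let $K,\Khat$ be stochastic matrices on $\S$, and let $\gamma\in(0,1)$, $\lambda,\beta>0$, and $\varepsilon\ge0$. Let $U,V,c\in\R^\S$ satisfy $\spn c\le1$ and
\[
U\le c+\gamma\Khat U+\varepsilon,\qquad V=c+\gamma KV.
\]
Suppose that for every state $x$, the vector $g_x=\lambda(U-U(x))$ satisfies
\begin{equation}
\Khat_xg_x\le K_x(e^{g_x}-1)+\beta. \label{eq:hyp}
\end{equation}
Then
\[
(1-\gamma)(U-V)\le\varepsilon+\frac\beta\lambda+\lambda\min\{\spn U,\spn V\}.
\]
\end{lem}

\begin{proof}
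There are two ways to find a state $x$ and a number $\theta\in(0,1]$ such that
\begin{equation}
e^{g_x}-1\le\theta\lambda\big(V-V(x)\big). \label{eq:touch}
\end{equation}
Put $u=e^{\lambda(U-\min U)}\ge1$ and $v=1+\lambda(V-\min V)\ge1$. Then \eqref{eq:touch} reads $u/u(x)-1\le\theta(v-v(x))$.
\begin{itemize}
\item If $x$ maximizes $u-v$, then $u-u(x)\le v-v(x)$. So \eqref{eq:touch} holds with $\theta=1/u(x)$, and $1-\theta\le\log u(x)\le\lambda\spn U$.
\item If $x$ maximizes $u/v$, then $u/u(x)\le v/v(x)$. So \eqref{eq:touch} holds with $\theta=1/v(x)$, and $1-\theta\le v(x)-1\le\lambda\spn V$.
\end{itemize}
Take the choice with the larger $\theta$, and let $y$ be any state. Combining \eqref{eq:touch} first with $g_x\le e^{g_x}-1$ and then with \eqref{eq:hyp} gives
\begin{align*}
U(y)-U(x)&\le\theta\big(V(y)-V(x)\big),\\
\Khat_xU-U(x)&\le\theta\big(K_xV-V(x)\big)+\beta/\lambda.
\end{align*}
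Add these with weights $1-\gamma$ and $\gamma$. Since $\gamma\Khat_xU-U(x)\ge-c(x)-\varepsilon$ and $\gamma K_xV-V(x)=-c(x)$, we obtain
\[
(1-\gamma)U(y)-c(x)-\varepsilon\le\theta b+\beta/\lambda,\qquad\text{where } b:=(1-\gamma)V(y)-c(x).
\]
The number $(1-\gamma)V(y)$ is an average of entries of $c$, so $b\ge-1$ and $\theta b\le b+1-\theta$. Therefore $(1-\gamma)(U(y)-V(y))\le\varepsilon+\beta/\lambda+1-\theta$.
\end{proof}

\subsection{An exponential inequality for the empirical optimal value}

Fix $\gamma\in(0,1)$ and a pair $(s,a)$. The next two lemmas hold for any fixed real-valued reward.

\begin{lem}\label{lem:mono}
Consider two kernels that differ only in row $(s,a)$, where they equal $p$ and $p'$. Let $U,U'$ be their optimal discounted values, and put $f=U-U(s)$ and $f'=U'-U'(s)$. If $pf\ge p'f'$, then $f\le f'$.
\end{lem}

\begin{proof}
Let $d=U-U'$, and let $Q,Q'$ be the optimal $Q$-functions. At every pair other than $(s,a)$, the difference $Q-Q'$ is $\gamma$ times an average of entries of $d$. At $(s,a)$ it equals $\gamma(d(s)+pf-p'f')\ge\gamma d(s)$. Maximizing over actions gives $d\ge\gamma\min d$, so $d\ge0$. It also gives $d(x)\le\gamma\max d$ for every $x\ne s$. Hence either $d=0$ or $d$ attains its maximum at $s$. In both cases $d\le d(s)$, which says that $f\le f'$.
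\end{proof}

\begin{lem}\label{lem:conc}
For every fixed real $\lambda\ne0$ and $\beta>0$, inequality \eqref{eq:chernoff} holds for the random vector $g=\lambda(\Vhat^\star_\gamma-\Vhat^\star_\gamma(s))$.
\end{lem}

\begin{proof}
Condition on all rows of $\Phat$ other than $(s,a)$. Then $g=g^p$ is a function of the row $p=\Phat_{sa}$, which has finitely many possible values. By Lemma \ref{lem:mono}, with $p$ and $p'$ exchanged when $\lambda<0$,
\[
pg^p\ge p'g^{p'}\quad\Longrightarrow\quad g^p\le g^{p'}.
\]
Call $p$ \emph{bad} if $pg^p>P_{sa}(e^{g^p}-1)+\beta$. If no $p$ is bad, we are done. Otherwise let $q$ be a bad row for which $qg^q$ is least. Every bad $p$ then has $g^p\le g^q$, and so
\[
pg^q\ \ge\ pg^p\ \ge\ qg^q\ >\ P_{sa}(e^{g^q}-1)+\beta.
\]
The vector $g^q$ is determined by the other rows, which are independent of $\Phat_{sa}$. By \eqref{eq:chernoff} for this fixed vector, the conditional probability that $\Phat_{sa}$ is bad is at most $e^{-n\beta}$.
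\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:dmdp}}
\label{app:dmdp}

\begin{proof}
(a) Put $U=\Vhat^\star_\gamma$, $\beta=\log(2SA/\delta)/n$, and $\lambda=\sqrt{\beta/B}$, so that $\beta/\lambda+\lambda B=2\sqrt{\beta B}$. Apply Lemma \ref{lem:conc} to every pair $(s,a)$, with both $\lambda$ and $-\lambda$. With probability at least $1-\delta$, none of these $2SA$ bad events occurs. Averaging over actions then shows that \eqref{eq:hyp} holds for both $U$ and $-U$, with $(K,\Khat)=(P_\pi,\Phat_\pi)$, for every policy $\pi$.

Let $H_\gamma(\pi)\le B$, and write $\varepsilon=\varepsilon_\gamma(\pi)$ and $\sigma=\pi^\star_\gamma$. Then
\begin{equation}
U\le r_\pi+\gamma\Phat_\pi U+\varepsilon\qquad\text{and}\qquad U\ge r_\sigma+\gamma\Phat_\sigma U. \label{eq:bell}
\end{equation}
The first inequality follows from $U-\varepsilon\le\Vhat^\pi_\gamma\le U$ and the Bellman equation for $\Vhat^\pi_\gamma$. The second follows from the optimality equation for $U$. Lemma \ref{lem:comp}, applied to $(U,V^\pi_\gamma,r_\pi)$ and to $(-U,-V^\star_\gamma,-r_\sigma)$, gives
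\[
(1-\gamma)(U-V^\pi_\gamma)\le\varepsilon+2\sqrt{\beta B}\qquad\text{and}\qquad(1-\gamma)(V^\star_\gamma-U)\le2\sqrt{\beta B}.
\]
Adding these proves (a), since $V^\star_\gamma\ge V^\pi_\gamma$.

(b) Apply (a) for $B=1,\dots,n$, each with failure probability $\delta/n$. If $H_\gamma(\pi)<n$, use $B=\lfloor H_\gamma(\pi)\rfloor+1$. Otherwise the claimed bound exceeds $1$ and holds trivially.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:pert}}
\label{app:pert}

\begin{proof}
Condition on $\rt$, which is independent of the samples, and repeat the preceding proof with $U$ the optimal value of $(\Phat,\rt,\gamma)$. Lemma \ref{lem:conc} applies to this $U$. Since $r\le\rt\le r+\xi$, the inequalities \eqref{eq:bell} hold with $\varepsilon=\xi$ whenever $\pi$ is optimal in $(\Phat,\rt,\gamma)$. In both uses of Lemma \ref{lem:comp}, bound the minimum by the span of the true value.
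\end{proof}

\section{Proofs of AMDP Theorems}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Fix a sequence $\gamma_j\uparrow1$, and let $E_j$ be the event of Theorem \ref{thm:dmdp}(b) for $\gamma_j$. Infinitely many $E_j$ occur with probability $\lim_m\P(\bigcup_{j\ge m}E_j)\ge1-\delta$. Fix such an outcome and a bias-optimal policy $\pihat$ of $(\Phat,r)$. By \eqref{eq:laurent}, as $\gamma\uparrow1$,
\[
(1-\gamma)(V^\star_\gamma-V^{\pihat}_\gamma)\to\rho^\star-\rho^{\pihat}\qquad\text{and}\qquad\varepsilon_\gamma(\pihat)\to0.
\]
Also by \eqref{eq:laurent}, the span of a discounted value tends to the span of the corresponding bias whenever the gain is constant. Hence $\limsup_{\gamma\uparrow1}H_\gamma(\pihat)\le H$ in both cases (i) and (ii). Now take the limit in Theorem \ref{thm:dmdp}(b) along the indices $j$ for which $E_j$ occurs.
\end{proof}

\subsection{Proof of Theorem \ref{thm:anch}}
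\label{app:anch}

Anchoring is a form of discounting. This is known and is also used by \citet{zc24}; we include a proof.

\begin{lem}\label{lem:anch}
Take any kernel $P$, any reward, and $\gamma\in(0,1)$, and let $\underline P=\gamma P+(1-\gamma)\one e_{s_0}^\top$. In $\underline P$, a policy $\pi$ has gain $(1-\gamma)V^\pi_\gamma(s_0)\one$, and its bias differs from $V^\pi_\gamma$ by a constant vector. Every Blackwell-optimal policy of $\underline P$ is optimal for $P$ at discount $\gamma$.
\end{lem}

\begin{proof}
Substitution into the Bellman equation shows that the value of $\pi$ in $\underline P$ at discount $\alpha$ is
\[
V^\pi_{\alpha\gamma}+\frac{\alpha(1-\gamma)}{1-\alpha}V^\pi_{\alpha\gamma}(s_0)\one.
\]
Letting $\alpha\uparrow1$ and comparing with \eqref{eq:laurent} gives the gain and the bias. The policy $\pi^\star_{\alpha\gamma}$ maximizes both terms, so any policy that maximizes their sum maximizes the first. A Blackwell-optimal policy of $\underline P$ is therefore optimal for $P$ at discount $\alpha\gamma$ for all $\alpha$ near $1$, and by continuity at $\gamma$.
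\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anch}]
The case $n=1$ is trivial, so let $n\ge2$ and $\gamma=1-1/n$. Multiplying the Bellman equation by $P^\infty_\pi$ gives $\rho^\pi=(1-\gamma)P^\infty_\pi V^\pi_\gamma$ for every $\pi$. Hence $\rho^\star\le(1-\gamma)\max V^\star_\gamma$ and $\rho^{\pihat}\ge(1-\gamma)\min V^{\pihat}_\gamma$, so
\begin{equation}
\rho^\star-\rho^{\pihat}\le(1-\gamma)\infn{V^\star_\gamma-V^{\pihat}_\gamma}+\frac{\spn{V^\star_\gamma}}n. \label{eq:convert}
\end{equation}
In a weakly communicating MDP, $\spn{V^\star_\gamma}\le2\spn{h^\star}$ for all $\gamma$ \citep[Lemma 2]{wei20}. By Lemma \ref{lem:anch}, the biases $\hhatanc^\star,\hhatanc^{\pihat},\hanc^{\pihat}$ agree with $\Vhat^\star_\gamma,\Vhat^{\pihat}_\gamma,V^{\pihat}_\gamma$ up to constant vectors.

In case (i), it follows that $H_\gamma(\pihat)\le H$. Moreover $\varepsilon_\gamma(\pihat)\le1/n$. Under the first alternative, this holds because Lemma \ref{lem:anch} gives
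\[
\varepsilon_\gamma(\pihat)\le n\infn{\rhohatanc^\star-\rhohatanc^{\pihat}}+\spn{\hhatanc^\star-\hhatanc^{\pihat}}\le\frac1{3n}+\frac2{3n^2}.
\]
Under the second, it follows from Lemma \ref{lem:anch} and \eqref{eq:perteps}. Now insert Theorem \ref{thm:dmdp}(b) into \eqref{eq:convert}.

In case (ii), $\pihat$ is optimal in $(\Phat,\rt,\gamma)$ by Lemma \ref{lem:anch}. Insert Theorem \ref{thm:pert} into \eqref{eq:convert} and use $\xi\le1/n$.
\end{proof}

\section{Corollaries for Bounded Diameter or Uniformly Mixing MDPs}
\label{app:cors}

It suffices to bound $H_\gamma$ uniformly in $\gamma$. For the diameter we follow the plan of \citet{zc24}, which is to control hitting times in $\Phat$, but we need only \eqref{eq:chernoff} to do so.

\begin{lem}\label{lem:diam}
If $P$ has diameter $D$, then $\spn{V^\star_\gamma}\le D$ for all $\gamma$. With probability at least $1-S^2e^{-n/(4D)}$, also $\spn{\Vhat^\star_\gamma}\le3D$ for all $\gamma$.
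\end{lem}

\begin{proof}
Suppose some policy travels from $x$ to $z$ in a random time $\tau$. Following it and then acting optimally shows that
\begin{equation}
V^\star_\gamma(x)\ge\E[\gamma^\tau]\,V^\star_\gamma(z)\ge V^\star_\gamma(z)-\E\tau, \label{eq:hit}
\end{equation}
because $1-\gamma^\tau\le(1-\gamma)\tau$ and $0\le(1-\gamma)V^\star_\gamma\le1$. This proves the first claim.

Fix $z$, let $T(x)\in[0,D]$ be the least expected time to reach $z$ from $x$ in $P$, with $T(z)=0$, and put $w=D+T$. Each $x\ne z$ has an action $a=a(x)$ with $P_{xa}w\le w(x)-1$. For the fixed vector $g=\log(w/w(x))$ this gives $P_{xa}(e^g-1)\le-1/(2D)$. By \eqref{eq:chernoff} with $\beta=1/(4D)$,
\[
\Phat_{xa}\log w\le\log w(x)-\frac1{4D}
\]
except with probability $e^{-n/(4D)}$. Suppose this holds for all pairs $x\ne z$. In $\Phat$, under the policy $a(\cdot)$, the function $\log w$ then decreases in expectation by at least $1/(4D)$ per step until $z$ is reached. Its span is at most $\log2$, so optional stopping bounds the expected hitting time by $4D\log2\le3D$. Now apply \eqref{eq:hit} in $\Phat$.
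\end{proof}

The corresponding fact for mixing MDPs is standard.

\begin{lem}\label{lem:mix}
For all $\pi$ and $\gamma$, we have $\spn{V^\pi_\gamma}\le2\tmix$.
\end{lem}

\begin{proof}
Let $\pi$ be deterministic, with mixing time $m\le\tmix$. Any two rows of $P_\pi^m$ are within total variation distance $1/2$, so $P_\pi^m$ contracts spans by a factor $1/2$. Stochastic matrices never increase spans. Thus
\[
\spn{V^\pi_\gamma}\le\sum_{t\ge0}\spn{P_\pi^tr_\pi}\le\sum_{t\ge0}2^{-\lfloor t/m\rfloor}=2m.
\]
The discounted value of a randomized policy lies in the convex hull of the values of deterministic policies \citep{dad19}. Since the span is convex, the bound extends to all policies.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:rates} and \ref{cor:anch}]
For the diameter bounds we may assume $n\ge49D\log(4SA/\delta)$, since they are trivial otherwise. The event of Lemma \ref{lem:diam} then fails with probability at most $\delta/2$. On that event $H_\gamma(\pi)\le3D$ for all $\gamma$ and $\pi$, and we use Theorem \ref{thm:dmdp}(a) with $B=3D$ and failure probability $\delta/2$.

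For the mixing bounds, Lemma \ref{lem:mix} gives $\max\{\spn{V^\star_\gamma},\spn{V^\pi_\gamma}\}\le2\tmix$ for all $\gamma$ and $\pi$, and we use Theorem \ref{thm:dmdp}(a) with $B=2\tmix$. Note that $4\sqrt3\le7$ and $4\sqrt2\le6$.

Corollary \ref{cor:rates} follows by letting $\gamma\uparrow1$ exactly as in Appendix \ref{app:main}. Corollary \ref{cor:anch} is trivial for $n=1$. For $n\ge2$, take $\gamma=1-1/n$ and apply \eqref{eq:convert}, bounding $\spn{V^\star_\gamma}$ by $D$ or $2\tmix$. In case (i) we have $\varepsilon_\gamma(\pihat)\le1/n$, as shown in Appendix \ref{app:anch}. In case (ii), use Theorem \ref{thm:pert} in place of Theorem \ref{thm:dmdp}, together with $\xi\le1/n$.
\end{proof}

\end{document}
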